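\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Testability of Reverse Causality\\ When the Outcome Is a Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a residual-independence test of reverse causality reports when the dependent variable is chosen by an agent who tracks an exogenous regressor and pays for information about it. For Shannon's information cost, we find all cases in which the true direction admits an additive noise model, for any convex loss and without smoothness conditions. There are two, and in both the reverse model holds as well. The phenomenon extends far beyond Shannon's cost. For a nonparametric class of costs that ignore the location of beliefs, and for generalized entropy and Fisher information costs, every optimal strategy that satisfies a completeness condition obeys the reverse model exactly, including its heteroskedasticity in the controls. Under mild conditions, the model in the true direction implies completeness. The true model then cannot be the only one that fits, and the test of the reverse model becomes a test of rational inattention.
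\end{abstract}

\section{Introduction}

Many dependent variables in economics are decisions. Households set expenditure in response to income, and firms order inputs in response to demand. Breunig and Burauel (2021) propose to find the causal direction between two variables by regressing each on the other and on controls, and checking which regression leaves an independent error. An independent error in the wrong direction would seem to require a coincidence between the distribution of the cause and the mechanism that generates the effect. An optimizing agent, however, selects the mechanism in view of that distribution. We ask whether the test can recover the true direction from such an agent's behavior.

We study agents who track an exogenous variable $X$ by means of an action $Y$ and who may buy any information about $X$. Causality runs from $X$ to $Y$ by construction. Our first result concerns the mutual information cost of Sims (2003). The additive noise model from $X$ to $Y$ holds only if the action enters the tracking error linearly and either the loss is quadratic and $X$ is Gaussian, or the loss is linear-exponential (LINEX) and $X$ is generalized logistic. In both cases the reverse model also holds. By contrast, the reverse model is the only one that fits for an infinite-dimensional set of distributions of $X$.

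Our second and main result replaces mutual information by costs that charge for the shape of posterior beliefs and ignore their location. Shifting a belief together with the action that it induces is then free. If $Y$ is complete for $X$, small shifts of this kind can offset any small change in the distribution of $X$. The requirement that beliefs average to the prior therefore stops binding, and the agent gives every belief the same optimal shape. This is the reverse model. Since the model in the true direction typically implies completeness, it implies its own reverse.

The result also has a constructive reading. Under completeness, the reverse model is the entire empirical content of this class of inattention models. They can be tested jointly on a single decision problem.

\paragraph{Related literature}
Identification from additive noise is due to Hoyer et al.\ (2009). Zhang and Hyv\"arinen (2009) list the smooth distributions that fit both directions, and our two exceptional distributions are their first two cases. Janzing and Steudel (2010) formalize the argument that a fit in the wrong direction requires tuning. Ni (2026) surveys later work. Brogueira and Figueiredo (2026) use rate-distortion theory to score causal directions, whereas here it describes how the data arise.

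One half of the connection is classical. Shannon (1959) showed that an additive backward channel is optimal whenever it is feasible, and Proposition~\ref{prop} is his argument. For squared error, Rose (1994) showed that the optimal action is discrete otherwise. Jung et al.\ (2019) obtain discreteness results for other analytic objectives, and Tan and Yao (1975) treat absolute error. All of this work concerns mutual information. Mankiw and Shapiro (1986) and Hyslop and Imbens (2001) exploit the weaker property that an optimal prediction is uncorrelated with its error. To our knowledge, neither the classification in Theorem~\ref{thm1} nor the role of completeness in Theorem~\ref{thm2} has appeared before.

Our conditions on costs add location invariance and continuity to the monotonicity and convexity conditions of Caplin and Dean (2015), whose revealed preference tests compare behavior across decision problems. Generalized entropies appear in Caplin, Dean and Leahy (2022), and Fisher information in H\'ebert and Woodford (2021). Lipschitz continuity in the Wasserstein distance is used for information design by Dworczak and Kolotilin (2024). Completeness is familiar from Newey and Powell (2003).

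\medskip
Section~\ref{sec:main} states the model and the results. Section~\ref{sec:ill} works through an example, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Testing Reverse Causality under Inattention}\label{sec:main}

\subsection{Model and Assumptions}

For scalar $X$ and $Y$ and controls $W$, Breunig and Burauel (2021) compare the \emph{model}
\begin{equation}\label{fwd}
Y=h(X,W)+\sigma(W)\,\varepsilon,\qquad \varepsilon\indep(X,W),
\end{equation}
with the \emph{reverse model}
\begin{equation}\label{rev}
X=\widetilde h(Y,W)+\widetilde\sigma(W)\,\widetilde\varepsilon,\qquad \widetilde\varepsilon\indep(Y,W),
\end{equation}
where $\sigma,\widetilde\sigma>0$. We do not center the errors.

In our setting, $(X,W)$ is drawn first. An agent observes $W=w$, knows the distribution of $X$ given $w$, and picks a \emph{strategy}, that is, a conditional distribution of $Y$ given $X$. The tracking error is
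\[
V=\frac{X-g(Y,W)}{s(W)}.
\]
The function $g$ converts the action into units of $X$, and $s>0$ measures tolerance for error. Let $\mu$ be the conditional distribution of $X/s(W)$ given $(Y,W)$, which is a random posterior belief. For each $w$ the agent minimizes
\begin{equation}\label{obj}
J=E[\ell(V)]+C(\mu),
\end{equation}
where $\ell$ is a loss function and $C$ is the cost of information. Expectations, and all conditions on distributions below, are conditional on $W=w$ and hold for almost every $w$. We call a strategy optimal if it minimizes \eqref{obj} and the minimum is finite.

\emph{Shannon's cost} is the mutual information $I(X;Y)$. With this cost, stakes of the form $\theta(W)|X-g(Y,W)|^r$ correspond to $s=\theta^{-1/r}$.

\begin{assumption}[Tracking]\label{a:track}
The loss $\ell:\R\to\R$ is convex and tends to infinity as $|v|\to\infty$. Each $g(\cdot,w)$ is a continuous bijection of $\R$.
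\end{assumption}

We consider two further classes of costs. The first is defined by axioms. Let $\mathcal W_1$ be the Wasserstein distance, which on $\R$ is the $L^1$ distance between distribution functions.

\begin{assumption}[Lipschitz costs]\label{a:lip}
$X$ has a positive density and a finite mean, and $\ell$ is $K$-Lipschitz. The cost is defined for random beliefs with $E\int|x|\,d\mu<\infty$, depends only on their distribution, and satisfies:
\begin{enumerate}
\item[(i)] Translating $\mu$ by an integrable random amount does not change $C(\mu)$.
\item[(ii)] $C(E[\mu|\mathcal G])\le C(\mu)$ for every $\sigma$-field $\mathcal G$, with equality only if $E[\mu|\mathcal G]=\mu$ almost surely.
\item[(iii)] $C$ is convex in the distribution of $\mu$.
\item[(iv)] $|C(\mu_1)-C(\mu_2)|\le K\,E[\mathcal W_1(\mu_1,\mu_2)]$.
\end{enumerate}
\end{assumption}

Condition (ii) says that less information is cheaper. The cost need not be additive across posteriors. Examples are
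\[
C(\mu)=\Gamma\Big(E\iint\kappa(x-x')\,\mu(dx)\mu(dx')\Big),
\]
where $\Gamma$ is convex, strictly increasing and Lipschitz, and $\kappa$ is a Gaussian kernel or $\kappa(x)=-|x|$.

The second class contains familiar costs that are not Lipschitz. Here we require smooth posteriors.

\begin{assumption}[Smooth costs]\label{a:smooth}
The posterior has a positive density $\mu(x,y)$ which, together with its first three derivatives in $x$, is jointly continuous. The cost $C$ and its marginal cost $\gamma$ are either
\begin{enumerate}
\item[(i)] $C=E\int\Phi(\mu)\,dx$ and $\gamma=\Phi'(\mu)$, where $\Phi$ is continuous and strictly convex on $[0,\infty)$, is $C^2$ on $(0,\infty)$, and $\Phi(0)=0$; or
\item[(ii)] $C=E\int(\partial_x\mu)^2/\mu\,dx$ and $\gamma=-4\,\partial_x^2\sqrt\mu/\sqrt\mu$.
\end{enumerate}
The integrals in $C$ converge absolutely, $E\int|\partial_x\gamma|\,\mu\,dx<\infty$, the loss is $C^1$, and $E[\ell(V\pm\delta)]<\infty$ for some $\delta>0$.
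\end{assumption}

\subsection{Testability}

We begin with Shannon's cost. No regularity is imposed on $h$ or on the error.

\begin{theorem}\label{thm1}
Let Assumption~\ref{a:track} hold. Fix $w$, suppose that the support of $X$ is an interval, and let the strategy be optimal for Shannon's cost. There is a measurable $h$ such that $h(X)$ is not almost surely constant and $Y-h(X)\indep X$ if and only if $g(\cdot,w)$ is affine and the loss and the distribution of $X$ are as in Table~\ref{tab}. In both cases $V\indep Y$, and $V$ has density proportional to $e^{-\ell}$.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|c||c|c|c|}
\hline
 & $\ell(v)$ & distribution of $X$ & $h(x)$\\
\hline\hline
I & $c_1(v-c_0)^2/2$ & Gaussian, variance above $1/c_1$ & affine\\
\hline
II & $c_1e^{-\alpha v}+c_2\alpha v$ & $f(x)\propto e^{-c_2\alpha x}(c_3+c_1e^{-\alpha x})^{-c_2-c_4}$ & $-\alpha^{-1}\log(c_3+c_1e^{-\alpha x})$\\
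\hline
\end{tabular}
\caption{The agents with Shannon's cost for whom the true direction fits. Units are such that $s=1$ and $g(y)=y$. Here $c_1,\dots,c_4>0$ and $\alpha\ne0$, and additive constants in $\ell$ and $h$ are omitted.}\label{tab}
\end{table}

The proof is in Appendix~\ref{app1}. Thus, whenever \eqref{fwd} holds with $h(\cdot,w)$ nonconstant, \eqref{rev} holds too. If $g(\cdot,w)$ is nonlinear, or if the loss is the absolute, check or Huber loss, no such model \eqref{fwd} exists.

For other costs there is in general no formula for the optimal strategy. We say that $Y$ is \emph{complete} for $X$ if $E[b(X)|Y,W=w]=0$ implies $b(X)=0$ almost surely, for every integrable $b$.

\begin{theorem}\label{thm2}
Let Assumption~\ref{a:track} hold together with Assumption~\ref{a:lip} or Assumption~\ref{a:smooth}. If the strategy is optimal and $Y$ is complete for $X$, then the reverse model \eqref{rev} holds with $\widetilde h=g$ and $\widetilde\sigma=s$. The distribution of $\widetilde\varepsilon$ depends only on $\ell$ and $C$.
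\end{theorem}

The proof is in Appendix~\ref{app2}. The next corollary links completeness to the model in the true direction.

\begin{corollary}\label{cor1}
Let Assumption~\ref{a:track} hold together with Assumption~\ref{a:lip} or Assumption~\ref{a:smooth}, and let the strategy be optimal. Suppose that \eqref{fwd} holds for $Y$, or for a one-to-one transformation of $Y$. If $h(\cdot,w)$ is one-to-one and the characteristic function of $\varepsilon$ is nonzero on a dense set, then \eqref{rev} holds.
\end{corollary}

\begin{remark}[Scope]
Two features of the decision problem matter. The first is that information is chosen freely. An agent with quadratic loss who is handed the signal $X+N$, and for whom $g(y)=E[X|X+N=y]$, chooses $Y=X+N$. The second is that errors are measured in the units of $X$. If the loss depends on $T(X)-g(Y)$ for an increasing function $T$, the results apply to $T(X)$ in place of $X$.
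\end{remark}

\subsection{Testing Rational Inattention}

We next show that every reverse model can arise from an agent who responds to $X$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] Let Assumption~\ref{a:track} hold with Shannon's cost, and let $k\propto e^{-\ell}$ be a probability density. Suppose that $X/s(w)$ has finite entropy and distribution $q*k$ for some probability measure $q$. Then a strategy is optimal if and only if $V\indep Y$ and $V$ has density $k$.
\item[(b)] Every distribution that satisfies \eqref{rev} with integrable $X$ is generated by an optimal strategy, for $g=\widetilde h$, $s=\widetilde\sigma$,
\[
\ell(v)=E|v-\widetilde\varepsilon|\qquad\text{and}\qquad C(\mu)=-\tfrac12E\iint|x-x'|\,\mu(dx)\mu(dx').
\]
\end{enumerate}
\end{proposition}

By part (b), no test based on $(X,Y,W)$ can separate a structural effect of $Y$ on $X$ of the form \eqref{rev} from an inattentive response of $Y$ to $X$. The loss and cost in (b) meet the requirements of Assumptions~\ref{a:track} and~\ref{a:lip}. Combining (b) with Theorem~\ref{thm2} therefore gives a characterization.

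\begin{corollary}\label{cor2}
Suppose that $X$ has a positive density and a finite mean, and that $Y$ is complete for $X$. The data are generated by an optimal strategy for some $(\ell,g,s,C)$ satisfying Assumptions~\ref{a:track} and~\ref{a:lip} if and only if \eqref{rev} holds with each $\widetilde h(\cdot,w)$ a continuous bijection of $\R$.
\end{corollary}

Under completeness, a rejection of the reverse model is thus a rejection of all these losses and costs at once. No variation in incentives or priors is needed.

\subsection{Causal Discovery}

When neither model holds, Algorithm~2 of Breunig and Burauel (2021) selects the direction with the less dependent residual. For quadratic loss, and with dependence measured by mutual information, the outcome can be determined in general.

\begin{corollary}\label{cor3}
In the setting of Theorem~\ref{thm1}, let $\ell(v)=v^2/2$. Suppose that $X$ has a density with finite variance and finite entropy, and that $Y$ is integrable and not constant. Unless $X$ is Gaussian and $g(\cdot,w)$ is affine,
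\[
I\big(X-E[X|Y];\,Y\big)<I\big(Y-E[Y|X];\,X\big).
\]
\end{corollary}

The wrong direction is preferred at every level of stakes at which the agent pays any attention.

\subsection{On Exogenous Variation}

Suppose that a regime indicator $R$, known to the agent, shifts the distribution of $X$ but enters neither $g$ nor $s$. Treat $R$ as an additional control. Whenever Theorem~\ref{thm2} or Proposition~\ref{prop}(a) applies, \eqref{rev} gives $X\indep R\,|\,(Y,W)$. This is an instance of the locally invariant posteriors of Caplin, Dean and Leahy (2022).

The stable conditional distribution is then that of $X$ given $Y$. An invariance check in the spirit of Engle, Hendry and Richard (1983) would confirm the wrong verdict, even if $R$ were randomized. Variation that the agent does not know about is different, because it leaves the strategy unchanged.

\section{Illustration}\label{sec:ill}

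A firm faces demand $X$ and chooses an input $Y$ that yields output $g(Y,W)$. It loses $|X-g(Y,W)|/s(W)$ and pays Shannon's cost. Suppose that the conditional density $f$ of demand has a finite mean, is $C^2$, and satisfies
\begin{equation}\label{ill}
s(w)^2\,|f''|\le f .
\end{equation}
Then $q=f-s(w)^2f''$ is a probability density. Taking Fourier transforms shows that $f$ is the convolution of $q$ with a Laplace density of scale $s(w)$. In particular $f$ is bounded, so its entropy is finite. By Proposition~\ref{prop}(a), every optimal strategy satisfies
\[
X=g(Y,W)+s(W)\,\widetilde\varepsilon,\qquad \widetilde\varepsilon\indep(Y,W),
\]
with $\widetilde\varepsilon$ standard Laplace. Here $X$ and $Y$ are dependent given $W$, so by Theorem~\ref{thm1} no function $h$ makes $Y-h(X,W)$ independent of $X$ given $W$.

Consider any dependence measure that vanishes exactly under conditional independence, such as the population kernel statistic used by Breunig and Burauel (2021). With correctly specified regressions, it is zero in the reverse direction and positive in the true one. The analyst concludes that the input causes demand.

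No tuning of the primitives is involved. The standard logistic density has $f''=f(1-6f)$, so \eqref{ill} holds for all $s(w)\le1$. Student densities satisfy it when $s(w)$ is small enough. The condition is also preserved under arbitrary location mixtures.

\section{Conclusion}\label{sec:concl}

An optimizing agent can supply the adjustment between cause and mechanism that additive noise methods treat as a coincidence. In the tracking problems studied here, the model in the true direction can hold only together with its reverse, while the reverse model can hold alone. When one of two variables is a decision about the other, an independent residual may therefore identify the decision rather than the cause.

Two questions remain open. We have not characterized the optimal strategies for which completeness fails. And when neither model holds, Corollary~\ref{cor3} ranks the two directions by mutual information only, so the ranking by a kernel statistic is not settled.

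\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Breunig, C. and P. Burauel (2021). Testability of reverse causality without exogenous variation. arXiv:2107.05936.
\item Brogueira, T. and M. Figueiredo (2026). Bivariate causal discovery using rate-distortion MDL: An information dimension approach. arXiv:2604.05829.
\item Caplin, A. and M. Dean (2015). Revealed preference, rational inattention, and costly information acquisition. \emph{American Economic Review} 105.
\item Caplin, A., M. Dean and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. \emph{Journal of Political Economy} 130.
\item Dworczak, P. and A. Kolotilin (2024). The persuasion duality. \emph{Theoretical Economics} 19.
\item Engle, R., D. Hendry and J.-F. Richard (1983). Exogeneity. \emph{Econometrica} 51.
\item H\'ebert, B. and M. Woodford (2021). Neighborhood-based information costs. \emph{American Economic Review} 111.
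\item Hoyer, P., D. Janzing, J. Mooij, J. Peters and B. Sch\"olkopf (2009). Nonlinear causal discovery with additive noise models. \emph{Advances in Neural Information Processing Systems} 21.
\item Hyslop, D. and G. Imbens (2001). Bias from classical and other forms of measurement error. \emph{Journal of Business \& Economic Statistics} 19.
\item Janzing, D. and B. Steudel (2010). Justifying additive noise model-based causal discovery via algorithmic information theory. \emph{Open Systems \& Information Dynamics} 17.
\item Jung, J., J. Kim, F. Mat\v ejka and C. Sims (2019). Discrete actions in information-constrained decision problems. \emph{Review of Economic Studies} 86.
\item Mankiw, N. G. and M. Shapiro (1986). News or noise: An analysis of GNP revisions. \emph{Survey of Current Business} 66.
\item Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.
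\item Ni, Y. (2026). Causal discovery beyond conditional independence. arXiv:2610.23543.
\item Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. \emph{IEEE Transactions on Information Theory} 40.
\item Shannon, C. (1959). Coding theorems for a discrete source with a fidelity criterion. \emph{IRE National Convention Record} 7.
\item Sims, C. (2003). Implications of rational inattention. \emph{Journal of Monetary Economics} 50.
\item Tan, H. and K. Yao (1975). Evaluation of rate-distortion functions for a class of independent identically distributed sources under an absolute-magnitude criterion. \emph{IEEE Transactions on Information Theory} 21.
\item Wiener, N. (1932). Tauberian theorems. \emph{Annals of Mathematics} 33.
\item Zhang, K. and A. Hyv\"arinen (2009). On the identifiability of the post-nonlinear causal model. \emph{Uncertainty in Artificial Intelligence} 25.
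\end{list}

\appendix

\section{Classification for Shannon's Cost}\label{app1}

In all appendices we fix $w$ and divide $X$ and $g$ by $s(w)$. We write $Z=g(Y)$, so that $V=X-Z$. The distributions of $X$ and $Z$ are $F$ and $q$, and $\nu_Z$ is the conditional distribution of $V$ given $Z$. For Shannon's cost we add a constant to $\ell$ so that $k=e^{-\ell}$ is a density. It is positive and continuous and has exponentially decaying tails.

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first recall the standard form of an optimal strategy. We then derive a functional equation, show that its solutions are smooth, and solve it. The last step recovers the distribution of $X$.

\medskip\noindent\textbf{Step 1.}
Put $m(x)=\int k(x-z)\,q(dz)$ and $P^q_x(dz)=k(x-z)\,q(dz)/m(x)$. If $P_x$ is the optimal conditional distribution of $Z$, then
\[
J=E\big[\KL(P_X\|q)+\ell(V)\big]=E\big[\KL(P_X\|P^q_X)\big]-E[\log m(X)].
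\]
The mutual information of the strategy $P^q$ is at most $E[\KL(P^q_X\|q)]$, so its objective is at most $-E[\log m(X)]$. Optimality gives $P_x=P^q_x$ for $F$-almost every $x$. Define the measure $\pi(dx)=F(dx)/m(x)$. Since $Z$ has distribution $q$,
\begin{equation}\label{psi}
\Psi(z):=\int k(x-z)\,\pi(dx)=1\qquad\text{for $q$-almost every }z.
\end{equation}

\medskip\noindent\textbf{Step 2.}
Suppose that $U=Y-h(X)$ is independent of $X$ and that $h(X)$ is not constant. Changing the sign of $Y$ if necessary, let $g$ be increasing, with inverse $G$. Let $Q_x$ be the distribution of $Y$ under $P^q_x$. It is continuous in $x$ in total variation, and it is the distribution of $U+h(x)$ for $F$-almost every $x$.

The translates of a probability measure form a weakly closed set on which the shift is a continuous function. We may therefore take $h$ continuous on the support $S$ of $F$, with $Q_x$ the distribution of $U+h(x)$ for all $x\in S$. Then $h(S)$ is a nondegenerate interval. All $Q_x$ are mutually equivalent, so the distribution of $U$ is equivalent to its small translates. It is then equivalent to all its translates, and hence to Lebesgue measure.

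It follows that \eqref{psi} holds on a dense set. Consequently $\pi([z,z+1])$ is bounded in $z$, the function $\Psi$ is continuous, and $\Psi\equiv1$. If $S$ were bounded on one side, $\Psi$ would tend to zero on that side. Thus $S=\R$.

For $x_1<x_2$, convexity of $\ell$ shows that $\ell(x_1-z)-\ell(x_2-z)$ is nondecreasing in $z$, and its limits at $\pm\infty$ have opposite signs. So $dQ_{x_2}/dQ_{x_1}$ is nondecreasing and not constant, and $h$ is strictly increasing. Normalize $h(0)=0$.

Let $e^L$ and $e^B$ be the densities of $U$ and $Y$, and let $A=\log m$. For every $x$ and almost every $y$,
\begin{equation}\label{fe}
L\big(y-h(x)\big)+\ell\big(x-g(y)\big)=B(y)-A(x).
\end{equation}
Subtract \eqref{fe} at $x=0$. For $t\in h(\R)$, this expresses $L(y-t)-L(y)$ as a jointly continuous function of $(y,t)$, almost everywhere. By Fubini's theorem, for almost every $y$ the function $L$ agrees almost everywhere on $y-h(\R)$ with a continuous function. We may thus take $L$ and $B$ continuous, and \eqref{fe} holds everywhere. For small $t>0$ the difference $L(y-t)-L(y)$ is nondecreasing in $y$, so $L$ is concave.

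\medskip\noindent\textbf{Step 3.}
The distributional derivatives $M_L=-L''$ and $M_\ell=\ell''$ are nonnegative measures. They are nonzero because $e^L$ and $e^{-\ell}$ are integrable. Take a nonnegative $\eta\in C_c^\infty$, multiply \eqref{fe} by $\eta'(y)$ and integrate. An integration by parts gives
\[
\Theta(h(x))+\int\ell'(x-z)\,\eta(G(z))\,dz=\text{const},\qquad \Theta(t)=\int L(u)\,\eta'(u+t)\,du .
\]
The function $\Theta$ is smooth, with $\Theta'(t)=-\int\eta(u+t)\,M_L(du)$. The second term has derivative $\int\eta(G(x-v))\,M_\ell(dv)$. Near any given $x$, both of these integrals are positive if $\eta$ is positive on a large enough interval. Hence, for $j\ge0$, $G\in C^j$ implies $h\in C^{j+1}$ and $h'>0$.

Multiplying by $\eta'(x)$ instead gives
\[
\widetilde\Theta(g(y))+\int L'(y-t)\,\eta(h^{-1}(t))\,dt=\text{const},\qquad \widetilde\Theta'(z)=\int\eta(v+z)\,M_\ell(dv),
\]
where $\eta\circ h^{-1}$ is extended by zero. The second term has derivative $-\int\eta(h^{-1}(y-u))\,M_L(du)$. Given $y$, choose $x$ with $x-g(y)$ in the support of $M_\ell$. Then $y-h(x)$ is in the support of $M_L$, since otherwise \eqref{fe} would make $\ell$ affine near $x-g(y)$. Both integrals are therefore positive if $\eta(x)>0$. Hence $h^{-1}\in C^j$ implies $g\in C^{j+1}$ and $g'>0$.

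By induction, $h$ and $g$ are smooth with positive derivatives. Integrating \eqref{fe} against $\eta(y)$ and against $\eta(x)$ shows that $A$ and $B$ are smooth. We claim that
\begin{equation}\label{trans}
\text{for each $v$ there is a $y$ with }\ h'(g(y)+v)\,g'(y)\ne1 .
\end{equation}
Otherwise $y-h(g(y)+v)$ equals a constant $u_0$. Let $X^*=Z+V^*$, where $V^*$ has density $k$ and is independent of $Z$. Given $X^*=x$, the distribution of $Y$ is $Q_x$, so $Y-h(X^*)$ is independent of $X^*$. The event $\{V^*>v\}=\{Y-h(X^*)<u_0\}$ is then independent of $X^*$. This contradicts
\[
E[\arctan X^*\,|\,V^*>v]>E[\arctan(Z+v)]\ge E[\arctan X^*\,|\,V^*\le v].
\]

Write $u=y-h(x)$ and $v=x-g(y)$. Differentiating \eqref{fe} in $x$ and in $y$ and eliminating $L'(u)$ gives $(1-h'g')\,\ell'(v)=h'B'-A'$ almost everywhere. By \eqref{trans}, $\ell$ is smooth, and by \eqref{fe} so is $L$. The mixed derivative of \eqref{fe} is
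\begin{equation}\label{rho}
\rho(x,y):=g'(y)\,\ell''(v)=-h'(x)\,L''(u).
\end{equation}
Suppose that $\ell''(v_0)=0$. Along the curve $v=v_0$, the variable $u$ has a nonzero derivative at the point given by \eqref{trans}. So $L''$ vanishes near the corresponding value of $u$, and by \eqref{rho} $\ell''$ vanishes near $v_0$. The zero set of $\ell''$ is thus open and closed. Since $\ell$ is not affine, $\rho>0$ everywhere.

\medskip\noindent\textbf{Step 4.}
As in Hoyer et al.\ (2009), we now compare derivatives. Put $\phi=1/h'$, $\psi=1/g'$ and $r=\log\rho$. By \eqref{rho}, $\phi\rho$ depends only on $u$ and $\psi\rho$ only on $v$. Hence $r_y+\phi r_x=-\phi'$ and $r_x+\psi r_y=-\psi'$, which gives
\begin{equation}\label{grad}
(1-\phi\psi)\,r_x=\psi\phi'-\psi',\qquad (1-\phi\psi)\,r_y=\phi\psi'-\phi'.
\end{equation}
Where $\phi\psi\ne1$, the identity $r_{xy}=r_{yx}$ becomes
\begin{equation}\label{ode}
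\psi''+\phi\,(\psi'^2-\psi\psi'')=\phi''+\psi\,(\phi'^2-\phi\phi'').
\end{equation}
On the interior of $\{\phi\psi=1\}$ both functions are locally constant, so \eqref{ode} holds everywhere. We show that $\psi$ is constant. Because $g$ is onto, $\int dy/\psi$ diverges at both ends of the line.

If $\phi$ is constant, then $\chi=\psi-1/\phi$ solves $\chi\chi''=\chi'^2$. So $\chi$ is a multiple of an exponential, and positivity of $\psi$ and the divergence force $\psi$ to be constant.

Suppose that neither function is constant. Evaluating \eqref{ode} at two points with different values of $\phi$ gives constants with
\[
\psi''=a_0+a_1\psi,\qquad \psi'^2-\psi\psi''=b_0+b_1\psi .
\]
Differentiating the second equation shows that $b_1=a_0$. Substituting back into \eqref{ode} yields
\begin{equation}\label{osc}
\phi''=a_0+b_0\phi,\qquad \phi'^2=a_1+2a_0\phi+b_0\phi^2 .
\end{equation}
If $a_1\ge0$, the positive nonconstant function $\psi$ grows at least quadratically at one end, which contradicts the divergence. So $a_1<0$, and $\psi$ oscillates between two positive roots of $b_0+2a_0t+a_1t^2$. Hence $b_0<0$, and the solutions of \eqref{osc} are sinusoids that differ only in phase.

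The function $g'\circ G=1/(\psi\circ G)$ has derivative $-(\psi'/\psi)\circ G$, and it also solves \eqref{osc}. Therefore $\phi(x)=g'(G(x-v))$ for some $v$. This contradicts \eqref{trans}.

Thus $g$ is affine, and we may take $Y=Z$ and $\psi=1$. Now \eqref{ode} gives $\phi=1+\beta e^{\alpha x}$, where $\beta\ne0$ by \eqref{trans}. By \eqref{grad}, $r_x=-\alpha$, so $\ell''(v)=\lambda e^{-\alpha v}$ for some $\lambda>0$. Differentiating \eqref{fe} twice in $y$ and using \eqref{rho},
\[
B''(y)=(1-\phi(x))\,\ell''(x-y)=-\beta\lambda e^{\alpha y}.
\]
If $\alpha=0$, both $k$ and $q$ are Gaussian. If $\alpha\neq0$, integrability of $k$ and $e^B$ shows that $\ell$ is as in case II and that $q$ has density proportional to $\exp(c_4\alpha z-c_3e^{\alpha z})$.

\medskip\noindent\textbf{Step 5.}
In both cases the Fourier transform of $k$ has no real zeros, since the Gamma function has none. By Wiener (1932), a bounded function whose convolution with such a kernel vanishes is zero almost everywhere. Recall that $\Psi\equiv1$. Applying Wiener's theorem to $\pi*\eta-\int\eta$ for each $\eta\in C_c^\infty$ shows that $\pi$ is Lebesgue measure.

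Hence $(X,Z)$ has distribution $k(x-z)\,dx\,q(dz)$. So $V\indep Z$, $V$ has density $k$, and $X$ has the density $q*k$ listed in Table~\ref{tab}.

Conversely, consider either case of Table~\ref{tab}. By Proposition~\ref{prop}(a), every optimal strategy has $V\indep Z$ with density $k$. This determines $q$, because the Fourier transform of $k$ has no zeros. In case I, $(X,Z)$ is jointly Gaussian and dependent. In case II, given $X=x$, the variable $e^{\alpha Z}$ is Gamma distributed with shape $c_2+c_4$ and rate $c_3+c_1e^{-\alpha x}$. In both cases $Z-h(X)\indep X$.
\end{proof}

\section{Reversal for General Costs}\label{app2}

\begin{proof}[Proof of Theorem~\ref{thm2} under Assumption~\ref{a:lip}]
For a distribution $\nu$ with finite mean, put $N(\nu)=\int\ell\,d\nu+C(\nu)$, where $\nu$ is viewed as a nonrandom belief. We show that the optimal value satisfies $J\le N(\nu)$ for every $\nu$. To do so, we mix a small amount of $\nu$ into the strategy and shift the other beliefs so as to restore the distribution of $X$.

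The objective $J(X',Z')$ is defined for any integrable pair, whatever the distribution of $X'$. The optimal pair is integrable, because $\ell$ grows at least linearly.

\medskip\noindent\textbf{Step 1.}
Fix $\nu$ and $t\in C_c^\infty$. Define $(X_\epsilon,Z_\epsilon)$ as follows. With probability $\epsilon$, let $Z_\epsilon=0$ and draw $X_\epsilon$ from $\nu$. Otherwise let
\[
(X_\epsilon,Z_\epsilon)=\big(X+\epsilon t(Z),\,Z+\epsilon t(Z)\big).
\]
The second branch has the original tracking error. Given the branch and $Z$, the posterior of $X_\epsilon$ is $\nu$ or a translate of $\nu_Z$. Conditioning on $Z_\epsilon$ alone is no more costly, by (ii). With (i) and (iii) we obtain
\begin{equation}\label{mix}
J(X_\epsilon,Z_\epsilon)\le(1-\epsilon)J+\epsilon N(\nu).
\end{equation}

\medskip\noindent\textbf{Step 2.}
Let $F$, $F_\epsilon$ and $F_\nu$ denote the distribution functions of $X$, $X_\epsilon$ and $\nu$. Let $f$ be the density of $X$, and $\mu_Z$ its conditional density given $Z$. Then
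\[
F(x)-P(X+\epsilon t(Z)\le x)=E\int_0^{\epsilon t(Z)}\mu_Z(x-a)\,da .
\]
Translation is continuous in $L^1$ and $t$ is bounded. By dominated convergence, as $\epsilon\downarrow0$,
\[
\frac{F_\epsilon-F}{\epsilon}\longrightarrow F_\nu-F-f\cdot E[t(Z)|X=\cdot\,]\qquad\text{in }L^1(\R).
\]
Here $F_\nu-F\in L^1(\R)$ because both distributions have finite means.

The functions $f\cdot E[t(Z)|X=\cdot\,]$ with $t\in C_c^\infty$ are dense in $L^1(\R)$. Indeed, a bounded $b$ that annihilates them satisfies $E[b(X)t(Z)]=0$ for all $t$, so $E[b(X)|Z]=0$. Completeness and $f>0$ give $b=0$ almost everywhere, and density follows from the Hahn--Banach theorem. For any $\delta>0$ we can therefore choose $t$ such that $\|F_\epsilon-F\|_1\le\delta\epsilon$ for all small $\epsilon$.

\medskip\noindent\textbf{Step 3.}
On an extended probability space, take $X'$ with distribution $F$ and $E|X'-X_\epsilon|=\|F_\epsilon-F\|_1$. The pair $(X',Z_\epsilon)$ is a feasible strategy. The posteriors of $X'$ and $X_\epsilon$ given $Z_\epsilon$ are at expected $\mathcal W_1$ distance at most $\delta\epsilon$. Optimality, (iv), the Lipschitz property of $\ell$ and \eqref{mix} give
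\[
J\le J(X',Z_\epsilon)\le(1-\epsilon)J+\epsilon N(\nu)+2K\delta\epsilon .
\]
Since $\delta$ is arbitrary, $J\le N(\nu)$.

Apply this to $\bar\nu=E[\nu_Z]$, the distribution of $V$. By (i), $J=\int\ell\,d\bar\nu+C(\nu_Z)$, so $C(\nu_Z)\le C(\bar\nu)$. By (ii), $\nu_Z=\bar\nu$ almost surely. Thus $V\indep Z$, and $N(\bar\nu)=J$ shows that $\bar\nu$ minimizes $N$.

Conditions (ii) and (iii) make $N$ strictly convex. Its minimizer is therefore unique and the same for every $w$, which gives $V\indep(Y,W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2} under Assumption~\ref{a:smooth}]
We index the posterior by $z$, and primes denote derivatives in $x$.

\medskip\noindent\textbf{Step 1.}
Let $\eta\in C_c^\infty$, and let $b$ be bounded with compact support and $\int b\,dq=0$. For small $|\epsilon|$, the densities $\mu(x,z)+\epsilon\,\eta'(x)b(z)$ are positive and average to the prior. Differentiating the objective at $\epsilon=0$ gives
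\[
\iint\big[\gamma(x,z)+\ell(x-z)\big]\,\eta'(x)\,b(z)\,dx\,q(dz)=0 .
\]
By continuity there is a function $D$ such that
\begin{equation}\label{foc}
\gamma'(x,z)+\ell'(x-z)=D(x)
\end{equation}
for all $x$ and all $z$ in the support of $q$.

\medskip\noindent\textbf{Step 2.}
We show that $E[D(X)|Z]=0$. Convexity and $E[\ell(V\pm\delta)]<\infty$ imply that $\sup_{|a|\le\delta/2}|\ell'(V+a)|$ is integrable. In particular $D(X)$ is integrable. For $t\in C_c^\infty$ and small $|\epsilon|$, the map $z\mapsto z+\epsilon t(z)$ is one-to-one, so relabeling actions in this way leaves the cost unchanged. Optimality gives $E[\ell'(V)|Z]=0$.

Next, $\mu\gamma'$ is the derivative of
\[
T=\mu\Phi'(\mu)-\Phi(\mu)\ \text{ in case (i)},\qquad T=-2\mu''+2\mu'^2/\mu\ \text{ in case (ii)}.
\]
For almost every $z$ this derivative is integrable, so $T$ has limits at $\pm\infty$. We check that they are zero.

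In case (i), $\Phi(a)\le a\Phi'(a)\le\Phi(2a)-\Phi(a)$. So $T\to0$ along any sequence on which $\mu\to0$, and such sequences exist at both ends. In case (ii), $\mu'^2/\mu$ is integrable. A nonzero limit would make $\mu'$ asymptotically linear with nonzero slope, which is impossible for a density. Hence $E[\gamma'(X,Z)|Z]=0$ in both cases.

\medskip\noindent\textbf{Step 3.}
Completeness now gives $D=0$. By \eqref{foc}, the marginal cost of $\nu_z$ is $-\ell$ plus a constant. It remains to show that two positive densities $\nu_1$ and $\nu_2$ with finite cost coincide if their marginal costs differ by a constant.

In case (i), $\Phi'$ is strictly increasing, so $\nu_1-\nu_2$ has a constant sign. It integrates to zero and therefore vanishes.

In case (ii), put $r_j=\sqrt{\nu_j}$ and $\Omega=r_1'r_2-r_1r_2'$. Then $\Omega'$ is a constant multiple of $r_1r_2$, so $\Omega$ is monotone. It is integrable, because $r_j$ and $r_j'$ are square integrable. Hence $\Omega=0$ and $r_1=r_2$.

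The distribution of $V$ given $(Z,W)$ thus depends on neither variable.
\end{proof}

\section{Remaining Proofs}\label{app3}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Let $U=\sigma(w)\varepsilon$. By assumption, $h(X)+U$ is a function of $Y$. If $E[b(X)|Y]=0$, then
\[
E\big[b(X)e^{i\theta h(X)}\big]\,E\big[e^{i\theta U}\big]=0\qquad\text{for all }\theta .
\]
The first factor is continuous and vanishes on a dense set, so it vanishes identically. Hence $E[b(X)|h(X)]=0$, and $b(X)=0$ because $h$ is one-to-one. Theorem~\ref{thm2} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Let $H$ denote differential entropy. Any strategy with a finite objective satisfies
\[
E[\ell(V)]+I(X;Z)=H(X)+E\big[\KL(\nu_Z\|k)\big].
\]
This is at least $H(X)$, with equality if and only if $\nu_Z=k$ almost surely. Equality is feasible because $F=q*k$.

(b) Let $F_{V|Y}$ be the conditional distribution function of $V$, and let $\widetilde\varepsilon'$ be an independent copy of $\widetilde\varepsilon$. Writing $|a-b|=\int(1\{a\le v\}-1\{b\le v\})^2\,dv$ gives
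\[
J=E\int\big(F_{V|Y}(v)-F_{\widetilde\varepsilon}(v)\big)^2dv+\tfrac12E|\widetilde\varepsilon-\widetilde\varepsilon'| .
\]
The last term is finite, since the independent summands of an integrable variable are integrable. The first term is nonnegative, and it vanishes under \eqref{rev}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
We first derive the dichotomy of Rose (1994). By Step~1 of Appendix~\ref{app1}, the optimal value is $-E[\log m(X)]$. Comparing with the strategy built from $(1-\epsilon)q+\epsilon\delta_z$ gives
\[
E\log\big(1-\epsilon+\epsilon\,k(X-z)/m(X)\big)\le0 .
\]
Divide by $\epsilon$ and apply Fatou's lemma to get $\Psi(z)\le1$ for all $z$. Since $k$ is Gaussian, $\Psi/k$ is a Laplace transform that is finite everywhere, so $\Psi$ is analytic. By \eqref{psi}, either $\Psi\equiv1$ or $q$ is concentrated on a countable set.

If $\Psi\equiv1$, uniqueness of Laplace transforms shows that $\pi$ is Lebesgue measure. Then $V\indep Y$, and the left side of the inequality is zero. Since $Y$ is not constant, $X$ and $Y$ are dependent. By Theorem~\ref{thm1}, the right side is positive unless $X$ is Gaussian and $g$ is affine.

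Otherwise $Y$ takes values in a countable set $\mathcal Y$. The function $h(x)=E[Y|X=x]$ is strictly monotone, because the likelihood ratios of $P^q_x$ are strictly increasing in $z$. So $U=Y-h(X)$ has no atoms. The event $\{U+h(X)\in\mathcal Y\}$ has probability one under the joint distribution of $(X,U)$, and probability zero under the product of its marginals. The right side is therefore infinite.

The left side equals $H(X-E[X|Y])-H(X)+I(X;Y)$. It is finite because $X$ has finite variance and entropy and the objective is finite.
\end{proof}

\end{document}
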